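# Aggregation in Hindsight: Deterministic Averaging over Arbitrary Time-Varying Networks in $\tilde O(m^{4/3})$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed machine learning (DML) on mobile devices must aggregate values over links that change unpredictably. On a worst-case connected time-varying network with $m$ devices, linear gossip needs about $m^2$ rounds, and so does announcing the inputs one by one. The AIMS framework of Yang, Du, Wibisono and Baker proposed nonlinear aggregation as a remedy, but its analysis retains the quadratic mixing time.

We show that nonlinear aggregation gives a polynomial speedup on every graph sequence, with no randomness. Our protocol, *aggregation in hindsight*, combines the two extreme power means, linear averaging and the maximum. It runs many tentative aggregations at once and certifies afterwards which ones to keep. With messages of $\operatorname{polylog} m$ bits, it computes the average to accuracy $\varepsilon$ in $\tilde O(m^{4/3}\log(1/\varepsilon))$ rounds if devices know their current degrees. If they do not, it takes $\tilde O(m^{3/2}\log(1/\varepsilon))$ rounds. When flooding takes $\Delta$ rounds, the two powers of $m$ become $(m\Delta)^{2/3}$ and $m\sqrt\Delta$. Exact summation, exact counting and faster distributed mirror descent follow.

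## I. Introduction

A group of mobile devices can learn a common model only as fast as it can combine local information. When the links are sparse and keep changing, this aggregation step is the bottleneck.

Three approaches are standard. The first is gossip, which has worst-case time $O(m^2\log(1/\varepsilon))$ [2]. Momentum reduces this to linear time on fixed graphs [4]. The second floods the inputs one at a time, which takes $O(m^2)$ rounds [5]. The third floods random sketches [8], [9]. It takes linear time, but its messages grow like $\varepsilon^{-2}$ and it succeeds only with high probability.

Olshevsky and Tsitsiklis [3] asked whether nonlinear updates can beat $m^2$. They proved that differentiable updates of a single scalar cannot, and left open how much is gained by extra variables or by switching among updates. AIMS [1] pursues the same goal through weighted power means, with particular interest in having fewer rounds than devices.

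We obtain a polynomial gain from extra variables and switching. Our **main contributions** are these:

- We give a deterministic protocol with polylogarithmic messages that averages in $\tilde O(m^{4/3}\log(1/\varepsilon))$ rounds when each device knows its degree, as in [1]. The graphs may be chosen by an adversary who sees every state and message.
- We obtain $\tilde O(m^{3/2}\log(1/\varepsilon))$ rounds in the broadcast model of [5], [6], where devices learn nothing about their neighbors before sending. To our knowledge, no published deterministic protocol with polylogarithmic messages reaches an exponent below 2 in either model.
- We give bounds in terms of the flooding time $\Delta$. With known degrees and $\Delta\le m^{1/2-c}$ for a constant $c>0$, an exact sum takes fewer rounds than there are devices.
- For the learning problem of [1], we prove a loss of $\tilde O\big(m(m^{4/3}/T)^{1/r}\big)$ after $T$ rounds, where $r$ is the degree of uniform convexity of the mirror function.

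Section II states the problem and explains the idea. Section III specifies the protocol, Section IV analyzes it, and Section V concludes. The longer proofs are in the Appendix.

## II. Problem Formulation and Motivation

### A. Problem Formulation

A set $V$ of devices communicates in synchronous rounds. Each round has its own undirected graph, and each device broadcasts one message to all its neighbors in that graph. In the **degree-aware** model, a device learns its current degree before sending. In the **blind** model, it does not.

Rounds are grouped into *windows* of $B$ rounds, and the union of the graphs in each window is connected. The bounds quoted above are for $B=1$. In a *flood*, every device repeats the best item it has seen, in some fixed order. After $\Delta$ windows all devices hold the best item. The value $\Delta=m$ always suffices, since each window informs at least one new device.

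Device $u$ holds $x_u\in[0,1]$. All devices must output the same number $\hat s$, with

$$0\le \sum_{u\in V}x_u-\hat s\le\varepsilon m. \tag{1}$$

Applying this coordinatewise to gradients lets the devices minimize $F(\mathbf w)=\sum_u f_u(\mathbf w)$.

### B. Motivation

View the inputs as mass. In about $L^2$ rounds, linear gossip carries mass past $L$ devices. If $m/L$ well-placed devices collect the passing mass, they can then announce it in $m/L$ floods. The cost $L^2+m^2/L$ is of order $m^{4/3}$ at $L=m^{2/3}$.

A deterministic protocol cannot hide its collectors. For example, the adversary can arrange the devices in a path with all collectors at one end, where they receive very little.

We therefore concentrate the mass gradually. At each stage we run polylogarithmically many *trials*, with different collectors, through the same links. The adversary can spoil any given trial, but cannot spoil all of them. However, identifying a successful trial is itself a counting problem.

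An *audit* breaks this circle. The successful collectors of each trial release evidence, which is smoothed by gossip. We then propose small sets of trials, one set per flood. A device objects if it sees too little evidence for the proposed set. After smoothing, an objection can occur only if about $L$ units of mass support it, and each unit can support few objections. Thus one of the first $\tilde O(m/L)$ proposals passes. The audit costs about as much as the final announcement.

## III. The Hindsight Framework

### A. Overview

Each device keeps two nonnegative accounts, a *balance* and *dust*. Initially its balance is its input. All devices know a *public total*, initially zero. The sum of all accounts and the public total never changes.

The protocol consists of *passes*, each of which halves a known bound on the mass outside the public total. Within a pass we choose the unit of mass so that this bound equals $S$. Table I lists the parameters.

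**Table I: Notation**

| Symbol | Value | Meaning |
|---|---|---|
| $\ell$ | $\Theta(\log m)$ | identifier length |
| $K$ | $\ell^{O(1)}$, from Lemma 1 | size of a proposal |
| $\delta$ | $1/(16\ell)$ | threshold for small balances |
| $q$ | least power of two $\ge2^{12}\ell^2K$ | field size |
| $N$ | $2^{10}\ell qK$ | iterations per level |
| $\Lambda$ | $200\ell KN$ | scale of the average mass |
| $S$ | $\Lambda m$ | bound on the total mass |
| $L$ | chosen in Corollary 1 | smoothing scale |
| $R$ | from Proposition 1 | resistance bound |
| $\tau$ | $20\ell RL$ | steps in a trial |

Trials are indexed by $\Omega=\mathbb F_q^2$, together with one extra index $0$. Read the identifier of $u$ as a polynomial $\pi_u$ over $\mathbb F_q$ of degree less than $\ell$. Device $u$ is *assigned* to trial $(i,j)$ if $\pi_u(i)=j$. Each device is assigned to $q$ trials, and two devices share fewer than $\ell$. This is the Kautz–Singleton construction [14]. No device is assigned to trial $0$.

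The *proposals* $H_1,\dots,H_m\subseteq\Omega$ are fixed sets of size at most $K$, given by Lemma 1.

### B. Transport

Trials and audits use the same subroutine. Each device holds $q^2+1$ nonnegative *registers*. Each register also has a public *ledger* entry, which is zero at the start of a run.

A device is *high* if its registers sum to at least $1/2$, and *low* otherwise. Throughout a window it broadcasts its identifier and registers. Neighbors in a window are neighbors in the union graph. A window is *quiet* if every device has fewer than $L$ high neighbors.

- In a quiet window, each high device $u$ gives a fraction $P_{uv}$ of every register to each neighbor $v$. Low devices give nothing. The weights are specified in Section IV-D.
- Any other window causes a *harvest*. Among devices with at least $L$ high neighbors, the one with the smallest identifier adds those neighbors' registers to the ledger. Those neighbors set their registers to zero.

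A *step* consists of zero or more harvests followed by one quiet window.

Devices cannot know immediately whether a window was quiet, so harvests are carried out in hindsight. The devices run up to $\Delta$ windows as if all were quiet, saving their states and the messages received. A device with at least $L$ high neighbors records the window, its identifier and the register sums. One flood selects the earliest record, breaking ties by identifier. If there is a record, all devices restore their states from the start of that window, perform the harvest and resume. Each device knows whether it was a high neighbor of the selected device in that window.

Everything computed after the first non-quiet window is discarded. To keep messages short in the meantime, tentative register values are clipped to $[0,2q^2S]$. Appendix D shows that this never affects a retained value.

### C. Trials and Audits

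A pass goes through levels $a=1,2,4,\dots$. At the start of level $a$, each balance is zero or at least $a$. During the level, a device is *active* if its balance lies in $[\delta a,2a)$. Let $A$ be the active set, and let $C_\omega\subseteq A$ consist of the active devices assigned to trial $\omega$.

**Trials.** Each trial has one register, initially zero. Put

$$\alpha=\frac{\delta a}{48K\tau},\qquad \beta=\frac{a}{3\tau}.$$

Run $\tau$ transport steps. After each step, let $y^\omega(u)$ be the value of register $\omega$ at $u$. Every $u\in A$ *pays* $\alpha(48-y^\omega(u))_+$ into that register. If $u\in C_\omega$, it also *collects* $\beta y^\omega(u)$ from it. These amounts are recorded, but balances do not yet change.

To *adopt* a trial, each device subtracts its payments from its balance, adds its collections, and moves the final register to dust. The trial's ledger entry is added to the public total. A device pays at most $\delta a/K$ in each trial, so up to $K$ trials can be adopted together.

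**Audit.** A device *wins* a trial if it collects at least $2a$ in it. Let $A^*$ be the set of devices that win at least $q/4$ trials, and let $W_\omega\subseteq A^*$ consist of those that win trial $\omega$. Initialize fresh registers, which carry no actual mass, by

$$e^0=\frac a8\,\mathbf 1_{A^*},\qquad e^\omega=qa\,\mathbf 1_{W_\omega}\quad(\omega\in\Omega).$$

Run $2\tau$ transport steps, and write $\lambda^\omega$ for the ledger entries. A proposal $H$ *passes* if

$$e^0(v)\le\sum_{\omega\in H}e^\omega(v)+4\quad\text{for all }v,\qquad\text{and}\qquad \lambda^0\le\sum_{\omega\in H}\lambda^\omega+m. \tag{2}$$

One flood decides whether a proposal passes.

Every amount given, paid or collected is rounded down to a multiple of $m^{-10}$. Mass is conserved exactly, and each register has $O(\log m)$ bits.

**Algorithm 1: One pass**

1. Move every balance below 1 to dust.
2. For $a=1,2,4,\dots$ with $a\le L/(3q)$:
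   - Repeat $N$ times: run the trials with the current active set. If the ledger entry of trial $0$ is at least $\delta^2S/(8K)$, adopt trial $0$. Otherwise run the audit and adopt the trials in the first proposal that passes.
   - Move every balance below $2a$ to dust.
3. One flood at a time, each device with a nonzero balance adds its integer part to the public total and moves the remainder to dust.
4. Each device's dust becomes its new balance.

## IV. Analytical Results

We first analyze Algorithm 1 for any weights satisfying three conditions, and then construct such weights in both models. The notation $\tilde O$ hides a fixed power of $\log m$.

### A. Assumptions

**Assumption 1 (Connectivity).** The union graph of every window is connected. A flood started at the beginning of any window finishes within $\Delta$ windows, where $1\le\Delta\le m$.

**Assumption 2 (Knowledge).** The devices know $B$, $\Delta$ and a power of two $m$ with $m/4\le|V|\le m$. They have distinct identifiers of a known length $\ell$, where $\log_2m\le\ell=O(\log m)$.

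We may assume that $m$ exceeds any fixed constant, since otherwise all inputs can be flooded one by one. Our parameter choices then satisfy

$$2q^4\Lambda\le L\le m/4,\qquad 2\tau\le m^2. \tag{3}$$

**Definition 1 (Admissible Weights).** Consider a quiet window with high set $U$. For $u\in U$, put $\kappa_u=\sum_{v\notin U}P_{uv}$. The weights are *admissible with resistance* $R\ge1$ if both endpoints of each link can compute them from $O(\log m)$ extra message bits, and:

1. $P_{uv}=P_{vu}$ for $u,v\in U$. For each $u\in U$, both $\sum_{v\in U}P_{uv}$ and $\kappa_u$ are at most $1/4$.
2. $\sum_{u\in U}P_{uv}\le1/2$ for each $v\notin U$.
3. Every $f\ge0$ supported on $U$ with $\|f\|_\infty>2\|f\|_1/L$ satisfies

$$\mathcal E(f):=\sum_{\{u,v\}\subseteq U}P_{uv}\big(f(u)-f(v)\big)^2+\sum_{u\in U}\kappa_uf(u)^2\ \ge\ \frac{\|f\|_\infty^2}{R}.$$

### B. Proof under Admissible Weights

The proposals come from the standard use of extractors as samplers [16].

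**Lemma 1 (Proposals).** There is $K=\ell^{O(1)}$ with the following property. For every power of two $q\ge2$ with $q^4\le m$, there are explicit sets $H_1,\dots,H_m\subseteq\mathbb F_q^2$ of size at most $K$ such that every subset of density at least $1/(128\ell)$ is disjoint from fewer than $q^4$ of them.

*Proof.* Guruswami, Umans and Vadhan [15] construct, for all $k\le n$ and $\gamma>0$, an explicit extractor for $n$-bit sources of min-entropy $k$. Its seed has $O(\log n+\log(1/\gamma))$ bits. Its output has at least $k/2$ bits and is within total variation distance $\gamma$ of uniform.

Take $n=\log_2m$, $k=4\log_2q$ and $\gamma=1/(256\ell)$, and keep $k/2$ output bits. Let $H_j$ be the set of outputs on input $j$, over all seeds. If $q^4$ of these sets missed a subset of density $2\gamma$, the uniform distribution on their indices would violate the extractor property. ∎

Fix an execution. Without rounding, step $t$ acts on every register by the same nonnegative matrix $M_t$, whose column sums are at most one. Define the *ideal registers* by using these same matrices and omitting all rounding. Below, averages over trials are always taken with the matrices fixed, so it does not matter how the adversary chose them.

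Both $M_t$ and the pay-and-collect update are nonexpansive in $\ell_1$. Each step adds rounding error at most $(m^2+2m)m^{-10}$ to a register, and a run has at most $m^2$ steps. Hence every register value, ledger entry and total collection is within $m^{-3}$ of its ideal value. In particular, the ideal registers of a low device sum to at most 1.

Call a vector *dominated* at a given time if it lies between zero and the sum of the ideal registers. Define

$$\psi(k)=\frac2L+\frac{10R}{k+1}.$$

Since $1+\ln\tau\le2\ell$, our choice of $\tau$ gives

$$\psi(\tau)\le\frac3L,\qquad \sum_{k=0}^{\tau-1}\psi(k)\le\frac{3\tau}L. \tag{4}$$

**Lemma 2 (Smoothing).** Suppose that, for each $t$, the vector $f_{t-1}$ is dominated at the start of step $t$.

(a) If $f_{t-1}\le c$ for a constant $c\ge2$, then $M_tf_{t-1}\le c$.

(b) If $0\le f_t\le M_tf_{t-1}+b_t$ with $b_t\ge0$ for all $t$, then

$$\|f_t\|_\infty\le2+\psi(t)\,\|(f_0-2)_+\|_1+\sum_{s=1}^t\psi(t-s)\|b_s\|_1 .$$

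*Proof.* See Appendix A. ∎

**Lemma 3 (Trials).** Suppose $|A|\ge\delta S/a$ and the ledger entry of trial $0$ is less than $\delta^2S/(8K)$. Then $|A^*|\ge|A|/3$.

*Proof.* See Appendix B. ∎

**Lemma 4 (Audit).** Suppose $|A|\le S/a$.

(a) One of the first $\lceil2q^4S/L\rceil\le m$ proposals passes.

(b) If $H$ passes and $|A^*|\ge\delta S/(3a)$, then at least $\delta S/(48qKa)$ devices win a trial in $H$.

*Proof.* See Appendix C. ∎

**Theorem 1 (Convergence Behavior).** Suppose Assumptions 1 and 2 and condition (3) hold, and the weights are admissible with resistance $R$. For every graph sequence and every $\varepsilon\in(0,1/2]$, the public total after $\lceil\log_2(1/\varepsilon)\rceil$ passes satisfies (1). The protocol is deterministic, uses messages of $\operatorname{polylog}m$ bits, and takes

$$\tilde O\!\left(B\Big(RL+\frac{m\Delta}{L}\Big)\log\frac1\varepsilon\right)\text{ rounds.}$$

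*Proof.* See Appendix D. ∎

The first term is the time spent smoothing. The second pays for harvests, audits and the final announcement.

**Corollary 1 (Round Complexity).** Under Assumptions 1 and 2, problem (1) is solved deterministically with $\operatorname{polylog}m$-bit messages in

$$\begin{aligned}
&\tilde O\big(B(m\Delta)^{2/3}\log(1/\varepsilon)\big)&&\text{rounds in the degree-aware model,}\\
&\tilde O\big(Bm\sqrt\Delta\,\log(1/\varepsilon)\big)&&\text{rounds in the blind model.}
\end{aligned}$$

In particular, $|V|$ and the sum and average of $O(\log m)$-bit nonnegative integers can be computed exactly in $\tilde O(Bm^{4/3})$ and $\tilde O(Bm^{3/2})$ rounds, respectively.

*Proof.* Proposition 1 below gives $R=O(\ell L)$ in the degree-aware model, where we take $L=2q^4\Lambda+\lceil(m\Delta)^{1/3}\rceil$. It gives $R=O(L^2+m)$ in the blind model, where we take $L=2q^4\Lambda+\lceil\sqrt\Delta\rceil$. Both choices satisfy (3) for large $m$.

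For integers in $[0,X]$, divide the inputs by $X$, take $\varepsilon=1/(2mX)$ and output $\lceil X\hat s\rceil$. Inputs equal to one give $|V|$. ∎

For learning, fix an $\ell_p$ norm on $\mathbb R^d$. As in [1], let each $f_u$ be convex and $G$-Lipschitz. Let the mirror function $\phi$ be differentiable and $(\sigma,r)$-uniformly convex, so that its Bregman divergence satisfies $D_\phi(x,y)\ge\frac\sigma r\|x-y\|^r$, where $r\ge2$.

**Corollary 2 (Learning).** Let $x^*$ minimize $F$. Suppose the devices share a starting point $\mathbf w_0$ and a number $\rho>0$ with $D_\phi(x^*,\mathbf w_0)\le\sigma\rho^r/r$. For every $J\ge2$, they can deterministically compute a common model $\bar{\mathbf w}$ with

$$F(\bar{\mathbf w})-F(x^*)\le5mG\rho\,J^{-1/r}.$$

Messages have $d\operatorname{polylog}m$ bits. The protocol takes $\tilde O\big(JB(m\Delta)^{2/3}\log(dJ)\big)$ rounds in the degree-aware model and $\tilde O\big(JBm\sqrt\Delta\log(dJ)\big)$ in the blind model.

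*Proof.* See Appendix E. ∎

### C. Comparison to Previous Work

Table II compares bounds for $B=1$. The exact methods are listed for $O(\log m)$-bit inputs.

**Table II: Aggregation on arbitrary connected graph sequences**

| Method | Deterministic | Message | Rounds |
|---|---|---|---|
| Load balancing [2] | Yes | real numbers | $O(m^2\log(1/\varepsilon))$ |
| Flooding each input [5] | Yes | $O(\log m)$ bits | $O(m\Delta)$ |
| Anonymous frequencies [11] | Yes | $O(\log m)$ bits | $O(m\Delta)$ |
| Network coding [6] | No | $b$ bits | $\tilde O(m^2/b^2+m)$ |
| Random sketches [8], [9] | No | $\tilde O(\varepsilon^{-2})$ numbers | $O(m)$ |
| **This paper, blind** | Yes | $\operatorname{polylog}m$ bits | $\tilde O(m\sqrt\Delta\log(1/\varepsilon))$ |
| **This paper, degree-aware** | Yes | $\operatorname{polylog}m$ bits | $\tilde O((m\Delta)^{2/3}\log(1/\varepsilon))$ |

The closest earlier approach is that of Haeupler and Karger [6], who gather many inputs at one device and identify that device by flooding. Our harvest uses the same idea. With polylogarithmic messages, their randomized and deterministic bounds remain $m^{2-o(1)}$. With polynomially long messages, linear time is known [6], [10], so those methods can be preferable for very large models. The sublinear bounds of [12] require a connected subgraph that persists for several rounds. We require no link to appear twice.

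Known lower bounds concern other settings. The quadratic bound of [3] covers one scalar of state, and that of [7] covers forwarding all inputs unchanged. The bound of [13] is linear in a network condition number, but is proved on networks where that number is $\Theta(m)$.

The rate stated in [1] treats the mixing time as a constant. If its dependence on $m$ is retained, Theorem 1 of [1] gives a loss of order $m\big(Bm^3/(\zeta T)\big)^{1/r}$, where $\zeta$ is the smallest gossip weight. Corollary 2 replaces $m^3/\zeta$ by $m^{4/3}$, up to logarithms.

### D. Verification of the Weights

In the blind model, take

$$P_{uv}=\frac1{4L}\ \text{ for high }v,\qquad P_{uv}=\frac1{4m}\ \text{ for low }v.$$

In the degree-aware model, device $u$ also broadcasts its current degree plus the number of distinct neighbors it has met earlier in the window. Let $n_{uv}$ be this number in the first round of the window in which $u$ meets $v$. Take

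$$P_{uv}=\begin{cases}\dfrac1{8\ell\,(\min\{n_{uv},L\}+\min\{n_{vu},L\})}&v\text{ high},\\[2ex]\dfrac1{8\ell\,(n_{uv}+L)}&v\text{ low}.\end{cases}$$

**Proposition 1.** These weights are admissible, with $R=16(L^2+m)$ in the blind model and $R=576\ell L$ in the degree-aware model.

*Proof.* Conditions 1 and 2 are immediate in the blind model, because the window is quiet.

In the degree-aware model, write $\deg u$ for the degree in the union graph. Then $n_{uv}\le2\deg u$, and $n_{uv}\ge j$ if $v$ is the $j$th neighbor that $u$ meets. Thus $\sum_v1/n_{uv}\le1+\ln m\le\ell$. It follows that

$$\sum_{v\in U}P_{uv}\le\frac{\ell+1}{8\ell}\le\frac14,\qquad \kappa_u\le\frac18,\qquad \sum_{u\in U}P_{uv}\le\frac1{8\ell}\quad(v\notin U).$$

If $u$ has $j\ge1$ low neighbors, then $\deg u\le j+L$, so

$$\kappa_u\ge\frac{j}{8\ell(2j+3L)}\ge\frac1{40\ell L}.$$

For condition 3, let $Z=\{v:f(v)>\|f\|_\infty/2\}$. Then $|Z|<L\le|V|$. Take a shortest path $v_0,\dots,v_{k+1}$ from a maximizer of $f$ to $V\setminus Z$. The function $f$ drops by at least $\|f\|_\infty/2$ along it.

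Give each edge the resistance $1/P_{v_iv_{i+1}}$. If $v_{k+1}$ is low, then $f(v_{k+1})=0$, and we give the last edge the resistance $1/\kappa_{v_k}$ instead. By Cauchy–Schwarz, condition 3 holds whenever $R$ is at least four times the total resistance.

In the blind model, the total is at most $4L^2+4m$.

In the degree-aware model we use the shortest-path degree bound familiar from Metropolis walks [17]. For $i<k$, all neighbors of $v_i$ lie in $Z$. Each device is adjacent to at most three vertices of a shortest path, so $\sum_{i<k}\deg v_i\le3L$. The first $k$ edges therefore have total resistance at most

$$8\ell\Big(4\sum_{i<k}\deg v_i+L\Big)\le104\ell L.$$

The last edge has resistance at most $40\ell L$, for a total of at most $144\ell L$. ∎

## V. Conclusion

Combining linear averaging with maximum selection breaks the quadratic barrier for aggregation on arbitrary time-varying networks. Neither randomness nor stable links are needed. The exponent is $4/3$ with known degrees and $3/2$ without them.

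The result is asymptotic. Its logarithmic factors are large, and we report no experiments. The protocol needs identifiers, synchronous rounds, a constant-factor estimate of the network size and polynomial local memory. We do not know whether the exponents are optimal, or whether they can be attained by anonymous devices.

## Appendix

### A. Proof of Lemma 2

Let $U$ be the high set in the quiet window of step $t$, and let $Q_t$ be $M_t$ with the columns outside $U$ set to zero. By admissibility, its row sums are at most 1 on $U$ and at most $1/2$ elsewhere.

A device outside $U$ was either harvested or low at the start of the step. Hence every dominated $f$ satisfies

$$M_tf\le Q_tf+\mathbf 1_{V\setminus U}.$$

For $c\ge2$ we have $c\,Q_t\mathbf 1+\mathbf 1_{V\setminus U}\le c$. Therefore

$$M_tf\le Q_t(f-c)_++c. \tag{5}$$

This proves (a). For (b), equation (5) gives $(f_t-2)_+\le Q_t(f_{t-1}-2)_++b_t$. Iterating this inequality reduces (b) to the following claim, which we prove by the energy method of Nash [18].

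**Claim 1.** If $g_0\ge0$ and $g_k$ is its image under $k\ge0$ consecutive matrices $Q_t$, then $\|g_k\|_\infty\le\psi(k)\|g_0\|_1$.

*Proof.* Consider one such matrix $Q$ and a vector $g\ge0$, and put $g'=g\mathbf 1_U$. The block $Q_{UU}$ is symmetric, substochastic and diagonally dominant, so its eigenvalues lie in $[0,1]$. Thus

$$\|Q_{UU}g'\|_2^2\le\langle g',Q_{UU}g'\rangle=\|g'\|_2^2-\mathcal E(g').$$

By Cauchy–Schwarz and condition 2, the other rows contribute at most $\frac12\sum_{u\in U}\kappa_ug(u)^2$ to $\|Qg\|_2^2$. Hence

$$\|Qg\|_2^2\le\|g\|_2^2-\tfrac12\mathcal E(g').$$

Also, $\|Qg\|_\infty\le\|g'\|_\infty$ and $\|Qg\|_1\le\|g\|_1$.

Normalize $\|g_0\|_1=1$ and put $\mu_i=\|g_i\|_\infty$. This sequence is nonincreasing, and $\|g_i\|_2^2\le\mu_i\le1$. If $\mu_k\le2/L$, we are done. Otherwise condition 3 gives

$$\|g_i\|_2^2\le\|g_{i-1}\|_2^2-\frac{\mu_i^2}{2R}\qquad(1\le i\le k).$$

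Fix $x\in(0,1]$. The indices $0\le i\le k$ with $\mu_i\in[x,2x)$ are consecutive. At the first of them $\|g_i\|_2^2<2x$, and each later one lowers this quantity by at least $x^2/(2R)$. There are therefore at most $1+4R/x\le5R/x$ of them. Summing over $x=\mu_k,2\mu_k,4\mu_k,\dots$ gives $k+1\le10R/\mu_k$. ∎

### B. Proof of Lemma 3

We use ideal registers. Write $y_t^\omega=M_tz_{t-1}^\omega$ for register $\omega$ after transport, and $z_t^\omega$ for its value after paying and collecting. Since $\alpha+\beta\le1$, induction with Lemma 2(a) shows that these vectors lie in $[0,48]$, and that

$$z_t^\omega=(1-\alpha\mathbf 1_A)\,y_t^\omega+48\alpha\mathbf 1_A-\beta\mathbf 1_{C_\omega}y_t^\omega. \tag{6}$$

Products of vectors are coordinatewise.

**Trial 0 keeps the active devices well supplied.** Nothing is collected in trial $0$. Its payments therefore equal its ledger entry plus its final register mass:

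$$\alpha\sum_{t\le\tau}\sum_{u\in A}\big(48-y_t^0(u)\big)\le\frac{\delta^2S}{8K}+1+48m\le\frac{\delta^2S}{4K}.$$

The last inequality uses $\Lambda\ge392K/\delta^2$. On the other hand, $48\alpha\tau|A|=\delta a|A|/K\ge\delta^2S/K$. So the average of $y_t^0(u)$ over $t\le\tau$ and $u\in A$ is at least 36.

**Collectors reduce this supply only slightly.** For a sequence $b=(b_t)$, define

$$f_0=0,\qquad f_t=(1-\alpha\mathbf 1_A)M_tf_{t-1}+b_t,\qquad (\mathcal Gb)_t=M_tf_{t-1}.$$

The operator $\mathcal G$ is linear, preserves nonnegativity, and is the same for every trial. By (6),

$$y^0=48\alpha\,\mathcal G\mathbf 1_A,\qquad y^0-y^\omega=\mathcal G\big(\beta\mathbf 1_{C_\omega}y^\omega\big).$$

The first identity gives $\mathcal G\mathbf 1_A\le1/\alpha$. Fix $u\in A$ and a trial $\omega$ assigned to $u$. Split $\beta\mathbf 1_{C_\omega}y^\omega$ into its part at $u$ and the rest.

For the part at $u$, the associated sequence satisfies $0\le f_t\le z_t^0-z_t^\omega\le z_t^0$, so it is dominated. Moreover $\|b_t\|_1\le48\beta$. Lemma 2(b) and (4) give

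$$\|f_t\|_\infty\le2+\frac{144\beta\tau}{L}=2+\frac{48a}L\le3.$$

By Lemma 2(a), this part contributes at most 3 to $y_t^0(u)-y_t^\omega(u)$.

The rest contributes at most $48\beta\,\mathcal G\mathbf 1_{C_\omega\setminus\{u\}}$. Any other device is assigned to at most an $\ell/q$ fraction of the trials of $u$. Averaged over these trials, the contribution is at most

$$48\beta\,\frac\ell q\,\mathcal G\mathbf 1_A\le\frac{48\beta\ell}{\alpha q}=\frac{48\cdot256\,\ell^2K}{q}\le3.$$

**Many devices win.** The average of $y_t^\omega(u)$ over $t\le\tau$, $u\in A$ and trials $\omega$ assigned to $u$ is therefore at least 30. The total collection $\beta\sum_ty_t^\omega(u)$ thus averages at least $10a$ over the assigned pairs $(u,\omega)$. It never exceeds $16a$.

At least half of the pairs consequently collect at least $4a$ ideally, and hence at least $2a$ after rounding. If $\theta=|A^*|/|A|$, then $\frac12\le\theta+\frac14(1-\theta)$. This gives $\theta\ge1/3$. ∎

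### C. Proof of Lemma 4

**Claim 2.** Let $0\le\xi_u\le b$ for $u\in A^*$, where $b>0$. Put $Y=\sum_u\xi_u$ and $X_\omega=\sum_{u\in W_\omega}\xi_u$. All but at most $q^4$ proposals $H$ satisfy

$$\frac Y{8q}\le\sum_{\omega\in H}X_\omega+\frac b8 .$$

*Proof.* This is immediate if $Y<bq$. Otherwise choose $\omega\in\Omega$ uniformly. Each $u\in A^*$ lies in between $q/4$ and $q$ of the sets $W_\omega$, and two devices lie together in at most $\ell$. Thus

$$\mathbb EX_\omega\ge\frac Y{4q},\qquad \mathbb EX_\omega^2\le\frac{bY}q+\frac{\ell Y^2}{q^2}\le\frac{2\ell Y^2}{q^2}.$$

By the Paley–Zygmund inequality, $X_\omega\ge Y/(8q)$ on a set of density at least $1/(128\ell)$. By Lemma 1, fewer than $q^4$ proposals miss this set. ∎

**Part (a).** We use ideal registers. For $u\in A^*$, let $f^u$ be the image of $qa\mathbf 1_{\{u\}}$ after the first $\tau$ steps. The initial vector is bounded by some $e^\omega$, so all its images are dominated. Lemma 2(b) and (4) give

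$$\|f^u\|_\infty\le2+3qa/L\le3.$$

For each proposal $H$, define, at the end of step $\tau$,

$$g_H=\Big(e^0-\sum_{\omega\in H}e^\omega\Big)_+ .$$

Fix a device $v$ and apply Claim 2 with $\xi_u=f^u(v)$ and $b=3$. Here $Y/(8q)=e^0(v)$ and $X_\omega=e^\omega(v)$. Hence $g_H(v)\le3/8$ for all but at most $q^4$ proposals. For the exceptions, $g_H(v)\le e^0(v)$. Summing over devices,

$$\sum_H\|(g_H-2)_+\|_1\le q^4\|e^0\|_1\le\frac{q^4a|A|}8\le\frac{q^4S}8.$$

So at most $3q^4S/(8L)$ proposals have $\|(g_H-2)_+\|_1>L/3$.

Take any other proposal. During the remaining $\tau$ steps, the images of $g_H$ are bounded by $e^0$, so they are dominated. By Lemma 2(b) and (4), the final image is at most 3. By linearity, it bounds the final value of $e^0-\sum_{\omega\in H}e^\omega$ from above. The first test in (2) therefore holds, with room for the rounding error.

For the second test, let $\xi_u$ be the amount of $qa\mathbf 1_{\{u\}}$ harvested during all $2\tau$ steps. Claim 2 with $b=qa\le m$ shows that this test fails for at most $q^4$ proposals, again with room for rounding.

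Since $S\ge L$, the number of failing proposals is at most $q^4+3q^4S/(8L)<2q^4S/L$. By (3), $2q^4S/L\le m$.

**Part (b).** We use the actual registers. For each of them, the mass on the devices plus the ledger entry is constant. Adding all the inequalities in (2) gives

$$\frac{a|A^*|}8\le qa\sum_{\omega\in H}|W_\omega|+5m.$$

By hypothesis, $a|A^*|\ge\delta S/3\ge80m$. Therefore

$$\sum_{\omega\in H}|W_\omega|\ge\frac{|A^*|}{16q}\ge\frac{\delta S}{48qa}.$$

Each device is counted at most $K$ times. ∎

### D. Proof of Theorem 1

**Conservation.** In each trial, the payments equal the collections plus the final registers plus the ledger entry. Adoption therefore conserves mass. An active device pays at most $\delta a$ in the adopted trials together, so balances remain nonnegative. A device that wins an adopted trial ends with balance at least $2a$.

**Progress in one level.** At the start of level $a$, at most $S/a$ balances are nonzero. Inactive devices neither pay nor collect, so the active set can only shrink.

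Suppose at least $\delta S/a$ devices are still active after all $N$ iterations. By Lemmas 3 and 4, every iteration then did one of two things:

- It added at least $\delta^2S/(8K)$ to the public total. This can happen at most $8K/\delta^2=2048\ell^2K$ times.
- It made at least $\delta S/(48qKa)$ devices inactive. This can happen at most $48qK/\delta=768\ell qK$ times.

These two counts sum to less than $N=1024\ell qK$, a contradiction.

At the end of the level, the active devices therefore hold less than $2\delta S$. The balances below $\delta a$ total at most $\delta S$. So the last line of step 2 moves at most $3\delta S$ to dust, and every remaining nonzero balance is at least $2a$.

**Progress in one pass.** There are at most $\ell$ levels. An actual trial register is at most 49 on each device, so each iteration creates at most $49Km$ dust. Steps 1 and 3 create at most $2m$. The total dust is at most

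$$2m+49\ell KNm+3\delta\ell S\le\frac S4+\frac{3S}{16}<\frac S2.$$

All other mass has entered the public total. Each pass thus halves the bound on the remaining mass, which initially is $m$ in the units of the inputs. This proves (1).

**Running time.** The total mass ever placed in the registers is at most $(q^2+1)|A|\delta a/K$ in a run of trials, and at most $(q^2+1)a|A|$ in an audit. Both are at most $2q^2S$. In particular, clipping affects no retained value.

Each harvest removes at least $L/2$ from the registers, so a run has at most $4q^2S/L$ harvests. A block of tentative windows and its flood take at most $2\Delta$ windows. Each block performs a harvest, completes $\Delta$ steps, or ends the run. A run therefore takes $O(\tau+\Delta q^2S/L)$ windows.

Testing proposals takes $O(q^4S/L)$ floods per iteration, by Lemma 4(a). After the last level every nonzero balance exceeds $L/(3q)$, so step 3 takes $O(qS/L)$ floods. All scheduling decisions depend only on public information, so the devices stay synchronized.

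A pass has at most $\ell N$ iterations, and $\ell,N,q,\Lambda$ are polylogarithmic in $m$. It therefore takes $\tilde O(RL+m\Delta/L)$ windows. Each message contains $O(q^2)$ numbers of $O(\log m)$ bits. ∎

### E. Proof of Corollary 2

We follow the usual analysis of mirror descent under uniform convexity [19], accounting for the aggregation error.

At a common model $\mathbf w_k$, each device computes a subgradient, whose coordinates lie in $[-G,G]$. Let $g_k$ be the sum of these subgradients. Apply Corollary 1 in parallel to the positive and negative parts of every coordinate, scaled by $1/G$, with $\varepsilon=1/(dJ)$. All devices obtain the same $\hat g_k$, with

$$\|\hat g_k-g_k\|_*\le mG/J,\qquad \|\hat g_k\|_*\le\Gamma:=2mG.$$

They update by $\nabla\phi(\mathbf w_{k+1})=\nabla\phi(\mathbf w_k)-\eta\hat g_k$, where $\eta\Gamma=\sigma\rho^{r-1}J^{-(r-1)/r}$.

The three-point identity for Bregman divergences gives

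$$\eta\langle\hat g_k,\mathbf w_k-x^*\rangle\le D_\phi(x^*,\mathbf w_k)-D_\phi(x^*,\mathbf w_{k+1})+\max_{s\ge0}\Big(\eta\Gamma s-\frac\sigma rs^r\Big).$$

The maximum equals $\frac{r-1}r\cdot\sigma\rho^r/J$. Summing over $k<J$ yields

$$\frac1J\sum_{k<J}\langle\hat g_k,\mathbf w_k-x^*\rangle\le\frac{\sigma\rho^r}{\eta J}=2mG\rho J^{-1/r}.$$

Uniform convexity also gives $\|x^*-\mathbf w_0\|\le\rho$ and

$$\frac{2\sigma}r\|\mathbf w_k-\mathbf w_0\|^{r-1}\le\|\nabla\phi(\mathbf w_k)-\nabla\phi(\mathbf w_0)\|_*\le J\eta\Gamma=\sigma\rho^{r-1}J^{1/r}.$$

Since $r\ge2$, it follows that $\|\mathbf w_k-x^*\|\le3\rho\sqrt J$. Replacing $\hat g_k$ by $g_k$ therefore costs at most $3mG\rho J^{-1/2}\le3mG\rho J^{-1/r}$. Convexity of $F$ gives the stated bound for $\bar{\mathbf w}=\frac1J\sum_{k<J}\mathbf w_k$. ∎
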